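# Limits of a Tractable POMDP: Sequencing with Frequency Caps or a Small Catalog

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the product-sequencing POMDP of Rusmevichientong and Van Roy, which can be solved to accuracy $\epsilon$ with about $\epsilon^{-K}$ grid points when beliefs have $K$ parameters. We show that two customer profiles suffice to make its optimal policies trace the walks of any given directed graph. From this example we determine how far tractability extends to two constraints on a campaign, for bounded model parameters and a fixed rational discount factor $\beta$.

If no product may be repeated, the best exponent of $1/\epsilon$ is $\log_{1/\beta}2+O(K)$ for $K\ge2$, assuming the Set Cover Conjecture. We give corresponding bounds for every frequency cap. If the number of distinct products is limited, time $\exp(O(\ln^2(1/\epsilon)))$ suffices for fixed $K$, apart from a polynomial in the input size. Under the Exponential Time Hypothesis this is optimal up to a factor $\ln\ln(1/\epsilon)$ in the exponent. Both hypotheses are used in their randomized forms.

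## 1 Introduction

An advertiser shows products to a customer of unknown profile until she buys one or loses interest. Rusmevichientong and Van Roy [14] model this as a partially observable Markov decision problem (POMDP) and describe two ways to encode its state. One counts how often each product has been rejected. The other, available when the logarithms of the rejection probabilities are generated by $K$ basis functions, is a $K$-dimensional linear image of these counts. The second encoding yields an $\epsilon$-optimal policy from $O((\epsilon^{-1}\ln\epsilon^{-1})^K)$ grid points. The exponent depends on neither the number of products nor the discount factor.

Their paper closes by proposing extensions to broader classes of problems. We examine two simple constraints on the counts. A *frequency cap* bounds the largest count, and a cap of one gives the usual problem of ranking products. A *catalog limit* bounds the number of nonzero counts. Neither constraint changes the beliefs, so one might hope that the exponent still depends only on $K$.

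When the profile is known, ranking under geometric discounting is solved by an ordering rule; see Brubach et al. [3]. For arbitrarily correlated responses, Penumatsa and Udwani [13] give a $\frac14(1-1/e)$-approximation for a class of random deadlines that includes the geometric one. They also prove hardness for a fixed deadline by reduction from maximum coverage, which uses an unbounded number of profiles. We know of no earlier lower bound for either of our problems with a constant number of profiles.

Our main contribution is an example in the original, unconstrained model. With two profiles, the optimal policies can be made to follow any labeled directed graph, with a quantified loss for every departure. It follows that the horizon used in [14] is asymptotically tight even as a bound on the number of distinct products needed. Under standard hypotheses, it also follows that a frequency cap forces the exponent to grow with the customer's patience, and that a catalog limit rules out any constant exponent. We give algorithms that nearly match both bounds.

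The reductions and algorithms draw on parameterized complexity. Paths that visit each vertex at most $c$ times were studied by Abasi et al. [1] and Gabizon et al. [8], building on Koutis [11] and Williams [15]. Bonamy et al. [2] showed that the rate $(\log c)/c$ is necessary for the related problem of detecting low-degree monomials in a circuit. In those works the graph or circuit is the input. Here it must be produced by Bayes' rule acting on a single number.

Section 2 states the problems and Section 3 constructs the example. Section 4 derives the lower bounds, and Section 5 gives the algorithms. Section 6 interprets the results for advertising, and Section 7 lists what remains open.

## 2 Problem Formulation

The profile lies in a finite set $\mathcal S$ and has a positive prior $\phi_0$. Product $u\in\mathcal U$ earns $R_u$ if bought. On each offer, profile $x$ rejects it with probability
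$$q_u(x)=\prod_{l=1}^K f_l(x)^{\zeta_{u,l}},$$
where the vectors $\ln f_l$ are linearly independent. An instance is *bounded* if $R_u,\zeta_{u,l}\in[0,1]$ and $f_l(x)\in[\frac12,1]$. Any other fixed bounds would serve for our algorithms. Throughout, $\beta\in(0,1)$ is a fixed rational number.

A policy $\pi$ is a finite or infinite sequence of products. We multiply and divide vectors coordinatewise, and write $|\mu|$ for the sum of the coordinates. With $\mu_0=\phi_0$ and $\mu_t=q_{\pi_t}\mu_{t-1}$, the value of $\pi$ is
$$V(\pi)=\sum_t\beta^{t-1}R_{\pi_t}\big(|\mu_{t-1}|-|\mu_t|\big).\tag{1}$$
Stopping after $n(\epsilon)=\lceil\ln(1/\epsilon)/\ln(1/\beta)\rceil$ offers loses at most $\epsilon$.

A policy obeys the *cap* $c$ if it uses each product at most $c$ times. It obeys the *catalog limit* $B$ if it uses at most $B$ distinct products. The cap is fixed, whereas $B$ is part of the input. To solve either problem to accuracy $\epsilon$ is to output, with probability at least $2/3$, a finite feasible policy within $\epsilon$ of the best feasible value.

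Let $N$ be the bit length of the rational input. Let $E(K,\beta,c)$ be the infimum of the numbers $e$ for which bounded instances with cap $c$ can be solved in time $N^{O(1)}\epsilon^{-e}$. Without a cap, this exponent is at most $K$ by [14].

Our examples have $\mathcal S=\{1,2\}$ and $K=2$, with $f_l(x)=\frac12$ if $x=l$ and $f_l(x)=1$ otherwise. Every $q_u\in[\frac12,1]^2$ is then allowed. The examples extend to larger $K$ by splitting a profile into copies and adding basis functions with zero exponents. By (1), changing their data by $\delta$ changes every value by $O(\delta)$. We may therefore construct them with real data and round to $O(\ln(1/\epsilon))$ bits, changing no value by more than $\epsilon/4$.

## 3 Two Profiles Can Encode Any Graph

Fix $L\ge1$. A *labeled graph of size $G\ge2$* consists of:

- a directed graph with at most $G$ vertices, loops allowed, and a start vertex $v_0$;
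- disjoint alphabets $\Sigma_1,\dots,\Sigma_L$, each with at most $G$ letters;
- a word $w(v)\in\Sigma_1\times\dots\times\Sigma_L$ for each vertex $v$.

We create one product for each vertex, letter and arc. A walk $v_0,v_1,\dots$ *spells* the policy
$$v_0,\ w(v_0),\ (v_0,v_1),\ v_1,\ w(v_1),\ (v_1,v_2),\ \dots$$
Each step of the walk thus gives a *round* of $L+2$ offers. All walks begin at $v_0$. Different vertices may share letters, and this is how constraints on counts will act.

**Theorem 1** *There is a constant $C=C(\beta,L)$ such that, for every labeled graph of size $G$, there are a bounded two-profile instance on these products and a number $V^*$ with the following properties.*

*(a) Every policy has value at most $V^*$. Policies spelled by infinite walks have value $V^*$.*

*(b) For every $T\ge1$, a policy that does not begin with $T$ rounds spelled by a walk has value at most*
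$$V^*-G^{-C}\beta^{(L+3)T}.$$

*The data and $V^*$ can be computed in time polynomial in $G$ and the number of bits requested.*

We prove the theorem in Section 3.3. Its first consequence needs no constraint and no complexity hypothesis.

**Corollary 1** *In the worst case over bounded two-profile instances, the number of distinct products needed by an $\epsilon$-optimal policy is $(1-o(1))\,n(\epsilon)$ as $\epsilon\to0$.*

*Proof:* Truncation shows that $n(\epsilon)$ products suffice. For the converse, take a path with $T$ arcs, a loop at its end, and no shared letters. Choose the largest $T$ with $(T+1)^{-C}\beta^{(L+3)T}\ge10\epsilon$. Every $\epsilon$-optimal policy then uses at least $(L+2)T=(\frac{L+2}{L+3}-o(1))\,n(\epsilon)$ distinct products, and $L$ is arbitrary. ∎

The construction has three scales. At the coarsest, the belief moves around a fixed cycle that dictates whether a vertex, a letter or an arc comes next. At the middle scale, perturbations attached to a vertex and to letters cancel only for the correct word. At the finest, the belief records the current vertex.

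### 3.1 A Potential Function

For $\mu\in(0,\infty)^2$, call $y(\mu)=\frac12\ln(\mu(1)/\mu(2))$ its *position*. For a constant $\kappa$ to be chosen, let
$$\Phi(\mu)=\kappa|\mu|-2\sqrt{\mu(1)\mu(2)}.$$
At position $y$, the gradient of $\Phi$ is $\alpha(y)=(\kappa-e^{-y},\kappa-e^{y})$.

A *move* is a triple $(q,R,b)$ consisting of a rejection vector, a reward and a discount. A product is a move with $b=\beta$. The *loss* of a move is
$$D(\mu)=\Phi(\mu)-R(|\mu|-|q\mu|)-b\Phi(q\mu)=\langle X,\mu\rangle-2h\sqrt{\mu(1)\mu(2)},\tag{2}$$
where $X=\kappa-R+(R-b\kappa)q$ and $h=1-b\sqrt{q(1)q(2)}$. For an infinite policy, telescoping gives
$$V(\pi)=\Phi(\phi_0)-\sum_{t\ge1}\beta^{t-1}D_{\pi_t}(\mu_{t-1}).\tag{3}$$

The next lemma produces moves whose loss vanishes at exactly one position. Define
$$\Omega(R,y)=\ln\frac{1+(R-\kappa)e^{y}}{1+(R-\kappa)e^{-y}}.$$

**Lemma 1** *Suppose that $R-\alpha(y)$ and $R-b\alpha(y')$ are positive and that $\Omega(R,y)=\Omega(R/b,y')$. Let*
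$$q=\frac{R-\alpha(y)}{R-b\alpha(y')}.\tag{4}$$
*Then the move $(q,R,b)$ translates positions by $y'-y$, it has $X=h\,(e^{-y},e^y)$, and*
$$D(\mu)=h|\mu|\,\frac{\cosh(y(\mu)-y)-1}{\cosh y(\mu)}.\tag{5}$$

*Proof:* We have $\Omega(R,y)=2y+\ln\frac{R-\alpha_1(y)}{R-\alpha_2(y)}$. Hence $\ln(q(1)/q(2))=2(y'-y)$, which is the first claim. At position $y$ the gradient of $D$ is therefore $\alpha(y)-R(1-q)-bq\alpha(y')$, which vanishes by (4). Differentiating the last expression in (2) now gives the formula for $X$. Substituting it, and using $|\mu|=2\sqrt{\mu(1)\mu(2)}\cosh y(\mu)$, gives (5). ∎

We call this the *tight move from $y$ to $y'$* with reward $R$ and discount $b$.

### 3.2 A Cycle of Prototypes

Let $\ell=L+1$. We need a cycle of tight moves in which the first $\ell$ rewards grow at exactly the rate that offsets discounting.

**Lemma 2** *There are constants $\kappa,R_0,R'>0$ and distinct $y_0,\dots,y_\ell\in(-1,1)$ such that the following hold with $R_j=\beta^{-j}R_0$.*

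*(a) With discount $\beta$, there are tight moves from $y_j$ to $y_{j+1}$ with reward $R_j$ for $0\le j<\ell$, and from $y_\ell$ to $y_0$ with reward $R'$.*

*(b) Their rejection vectors $q^0,\dots,q^\ell$ have entries strictly between $\max\{\frac12,\beta^{1/(L+2)}\}$ and $1$.*

*(c) We have $\beta^\ell\kappa<R_0<\kappa$. The derivative $\partial\Omega/\partial y$ is nonzero at $(R_0,y_0)$ and $(R_\ell,y_\ell)$. The number $R'$ is a simple root of $\Omega(R,y_\ell)-\Omega(R/\beta,y_0)$.*

*Proof:* Take $\kappa=1+\tau$ with $\tau$ small. Since $\Omega$ is odd in $y$, we can write $\Omega(R,y)=y\,\omega(R,y)$. The function $\omega$ is even in $y$ and analytic in $(\tau,R,y)$ near $(0,R,0)$ for each $R>0$. At $\tau=y=0$ it equals $2(1-1/R)$.

For $b\in\{\beta^\ell,\beta\}$, the equation
$$\omega(R,\tau^2)+\omega(R/b,\tau^2)=0$$
has the simple root $R=(1+b)/2$ at $\tau=0$. By the implicit function theorem, this root persists for small $\tau$. Call it $R_0$ when $b=\beta^\ell$ and $R'$ when $b=\beta$. The equation implies $\Omega(R,\pm\tau^2)=\Omega(R/b,\mp\tau^2)$.

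At $\tau=0$, none of $R_0,\dots,R_\ell$ equals $1$. Otherwise $\beta^\ell-2\beta^j+1=0$, and this polynomial has no rational root in $(0,1)$. Thus the equation
$$z\,\omega(R_j,\tau^2z)=\omega(R_0,\tau^2)$$
has at $\tau=0$ the simple root $z_j=(1-1/R_0)/(1-1/R_j)$. These roots are distinct and persist for small $\tau$. By local uniqueness, $z_0=1$ and $z_\ell=-1$. Put $y_j=\tau^2z_j$. Then $\Omega(R_j,y_j)$ does not depend on $j$, and $\Omega(R',y_\ell)=\Omega(R'/\beta,y_0)$.

Both entries of $\alpha(y_j)$ are $\tau+O(\tau^2)$. Hence Lemma 1 applies, and each entry of (4) is $1-(1-\beta)\tau/R+O(\tau^2)$. This gives (a) and (b) for small $\tau>0$. The first two assertions of (c) hold at $\tau=0$ and so persist. The function in the third is $-\tau^2$ times the one that defines $R'$. Fix a sufficiently small rational $\tau>0$. ∎

We call these $\ell+1$ moves the *prototypes* of classes $0,\dots,\ell$.

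### 3.3 Proof of Theorem 1

*Proof:* Below, $a$ denotes a positive constant that may decrease from line to line. It and all implied constants depend only on $\beta$ and $L$.

**Nearby tight moves.** By Lemma 2(c), the equation $\Omega(R_0,s)=\Omega(R_\ell,F(s))$ defines an analytic function $F$ near $y_0$, with $F(y_0)=y_\ell$ and $F'(y_0)\ne0$. Let $Q(s)$ be the rejection vector of the tight move from $s$ to $F(s)$ with reward $R_0$ and discount $\beta^\ell$. Since
$$q^j=\frac{R_j-\alpha(y_j)}{\beta\,(R_{j+1}-\alpha(y_{j+1}))}\qquad(j<\ell),$$
we have $Q(y_0)=q^0\cdots q^{\ell-1}$. Lemma 2(c) also gives, for all $y$ near $y_\ell$ and $y'$ near $y_0$, a tight move from $y$ to $y'$ with discount $\beta$. Its reward is near $R'$ and depends analytically on $(y,y')$.

Consider now any move $(e^z,R_0,\beta^\ell)$ with $z\in\mathbb R^2$. By (2) and the arithmetic-geometric mean inequality,
$$D(\mu)\ge2\sqrt{\mu(1)\mu(2)}\;\Psi(z),\qquad \Psi(z)=\sqrt{X_1X_2}+\beta^\ell e^{(z_1+z_2)/2}-1,\tag{6}$$
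where $X_i=\kappa-R_0+(R_0-\beta^\ell\kappa)e^{z_i}$. Both coefficients in $X_i$ are positive, so $\ln X_i$ has a positive second derivative in $z_i$. Hence $\Psi$ has a positive definite Hessian. Lemma 1 gives $\Psi(\ln Q(s))=0$. Let $\xi$ be a unit vector orthogonal to $\nabla\Psi(\ln Q(y_0))$. For small $\delta$ and $s-y_0$, Taylor's theorem gives
$$\Psi(\ln Q(s)+\delta\xi)\ge a\delta^2-O(|s-y_0|\,|\delta|).\tag{7}$$

**The instance.** Let $\eta>0$ be a small rational constant and let $\sigma=\eta G^{-L}$. Number the vertices from $0$, and likewise the letters of each alphabet. Letter $i$ of $\Sigma_j$ has *code* $\sigma G^{j-1}i$. The code of a word is the sum of the codes of its letters. Distinct words have codes that differ by at least $\sigma$ and at most $\eta$. Vertex $v$ is assigned the position $s_v=y_0+\sigma^2v/G$, and the prior has position $s_{v_0}$. The products are as follows.

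- Vertex $v$ has class $0$, reward $R_0$, and rejection vector $q^0\,\dfrac{Q(s_v)}{Q(y_0)}\,e^{-\mathrm{code}(w(v))\,\xi}$.
- A letter $u\in\Sigma_j$ has class $j$, reward $R_j$, and rejection vector $q^je^{\mathrm{code}(u)\,\xi}$.
- Arc $(v,v')$ has class $\ell$ and is the tight move from $F(s_v)$ to $s_{v'}$ found above.

Every product is within $O(\eta)$ of its prototype. In particular, the bounds of Lemma 2(b) hold for it when $\eta$ is small.

Suppose a vertex $v$ is followed by a word $w$. Since $\beta^jR_j=R_0$, the discounted losses of these $\ell$ offers add up to the loss of the single move
$$\big(Q(s_v)e^{\delta\xi},\,R_0,\,\beta^\ell\big),\qquad\delta=\mathrm{code}(w)-\mathrm{code}(w(v)).$$
If $w=w(v)$, this is the tight move from $s_v$ to $F(s_v)$. Otherwise $|\delta|\ge\sigma$ while $|s_v-y_0|\le\sigma^2$, so (6) and (7) give
$$D(\mu)\ge a\sigma^2\sqrt{\mu(1)\mu(2)}.\tag{8}$$
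In both cases the loss is nonnegative at every $\mu$. A policy spelled by an infinite walk has zero loss in every round, so its value is $V^*=\Phi(\phi_0)$.

**Arbitrary policies.** Extending a finite policy cannot lower its value. A policy too short to contain $T$ rounds can be extended by a product of the wrong class. It therefore suffices to treat infinite policies.

Let $\nu_t=\beta^{t-1}|\mu_{t-1}|$, and note that $\beta/2\le\nu_{t+1}/\nu_t\le1$. Let $\Delta$ be the least distance between two of the $y_j$. An offer of class $j$ at time $t$ is *stray* if $|y(\mu_{t-1})-y_j|\ge\Delta/3$. The loss of a product differs from that of its prototype by $O(\eta)|\mu|$. By (5), the discounted loss of any offer is therefore at least $-O(\eta)\nu_t$, and that of a stray offer is at least $a\nu_t$.

For small $\eta$, the translation made by a product differs from that of its prototype by less than $\Delta/3$. So if two consecutive offers are not stray, their classes are consecutive modulo $\ell+1$. If the first offer is not stray, it has class $0$.

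Call $L+2$ consecutive offers a *clean round* if none is stray and their classes are $0,\dots,\ell$ in order. Clean rounds are disjoint. Each has nonnegative loss, since it consists of a vertex and a word followed by a tight move. Every offer outside the clean rounds lies within $L+1$ steps of a stray offer. For small $\eta$, the stray offers therefore absorb all the negative terms:
$$V^*-V(\pi)\ \ge\ a\sum_{t\text{ stray}}\nu_t+\sum_{\text{clean rounds}}(\text{discounted loss}).\tag{9}$$
Every term on the right is nonnegative, which proves (a).

For (b), consider the first of the $T$ rounds that does not continue a walk. It begins at some time $t$ at position exactly $s_v$, where $v$ is the vertex reached so far. If it contains a stray offer, (9) is at least $a\nu_t$. Otherwise it is clean and consists of a vertex $v'$, a word $w$, and an arc leaving a vertex $v''$. Positions in a clean round are bounded, and one of three cases occurs.

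1. If $w\ne w(v')$, the loss is at least $a\sigma^2\nu_t$ by (8).
2. If $w=w(v')$ but $v'\ne v$, the loss is at least $a(\sigma^2/G)^2\nu_t$ by (5).
3. If $v'=v$ and $w=w(v)$ but $v''\ne v$, the arc is used at $F(s_v)$ instead of $F(s_{v''})$. Since $F'(y_0)\ne0$, the loss is again at least $a(\sigma^2/G)^2\nu_t$.

Lemma 2(b) gives $\nu_t\ge\beta^{(L+3)T}$. Divide all rewards and $V^*$ by a constant to make the instance bounded. This yields (b) for a suitable $C$. Finally, all data are obtained from elementary functions and simple roots of a fixed list of equations, so bisection computes them in the stated time. ∎

## 4 Intractability under Constraints on the Counts

In $d$-Set Cover, we are given an integer $k$ and sets of size at most $d$ in a universe of size $m$. We must decide whether at most $k$ of the sets cover the universe. Define
$$\chi=\lim_{d\to\infty}\inf\{s: d\text{-Set Cover has a randomized }O(2^{sm})\text{-time algorithm}\}.$$
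The Set Cover Conjecture [4] states that $\chi=1$. The Exponential Time Hypothesis (ETH), which we also take in its randomized form, implies $\chi>0$ [9]. By the sparsification lemma [9], it also rules out time $2^{o(M)}$ for 3-SAT formulas with $M$ literal occurrences and a bounded number of occurrences per variable.

### 4.1 Frequency Caps

**Theorem 2** *For all $K\ge2$ and $c\ge1$,*
$$E(K,\beta,c)\ \ge\ \chi\,\frac{\lfloor\log_2(c+1)\rfloor}{c\,\log_2(1/\beta)}.$$
*For $K=2$, the bound holds already with two profiles. Deciding whether a policy with cap $c$ attains a given value is NP-hard on such instances.*

The proof packs several elements into one counter using binary weights. Cygan et al. [4] use this device to reduce Set Cover to Subset Sum.

*Proof:* Fix $d$ and $L$, and let $r=\lfloor\log_2(c+1)\rfloor$. Take an instance of $d$-Set Cover and close its family under nonempty subsets. The question becomes whether the universe can be partitioned into at most $k$ sets. By adding elements covered only by singletons, and increasing $k$ accordingly, we may assume that $rL$ divides $m$.

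Divide the universe into groups of $r$ elements, and give the elements of each group the weights $1,2,\dots,2^{r-1}$. Each group is a letter, and each alphabet receives $m/(rL)$ of these letters. The *load* of a list of sets is the multiset of letters in which every occurrence of an element contributes as many copies of its group as its weight. A list is *balanced* if its load has equally many letters from each alphabet. The load of a balanced list can be arranged into words.

Classify sets by how many letters they contribute to each alphabet. The number of classes is bounded in terms of $d,r,L$, and balance is a homogeneous linear condition on their multiplicities. By Dickson's lemma, this condition has finitely many minimal nonzero solutions in nonnegative integers. So there is a constant $k_0$ such that every balanced list splits into balanced lists of at most $k_0$ sets. Call these short lists *bundles*. There are $m^{O(1)}$ of them, and we fix an arrangement of each into words.

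Let $T=1+cm/(rL)$. We build a labeled graph whose walks pass through three stages.

1. A fixed path begins at $v_0$, which has private letters. It then uses every group letter exactly $c-(2^r-1)$ times.
2. The walk chooses bundles and spells their words. A vertex records the current bundle, the place in it, and three running totals: the number of sets, the sum of their sizes, and the number of words. These may not exceed $k$, $m$ and $(2^r-1)m/(rL)$, respectively.
3. At the end of a bundle, if the last two totals equal their limits, the walk may enter a final path. This path has $T+1$ vertices, each with private letters, and a loop at its end.

The graph has size $G=m^{O(1)}$ and is acyclic apart from the loop. The first two stages contribute at most $T$ vertices to a walk, and exactly $T$ if the walk reaches the third.

A partition into at most $k$ sets is a balanced list whose load contains each group letter $2^r-1$ times. It gives an infinite walk whose first $2T$ rounds obey the cap. These rounds alone have value at least $V^*-\beta^{2(L+2)T}$.

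Conversely, suppose that $T$ rounds spelled by a walk obey the cap. The walk reaches the third stage. In the second stage each group letter appears at most $2^r-1$ times, and the word total forces equality. Writing $2^r-1$ as a sum of powers of two takes at least $r$ terms, with equality only for its binary expansion. Since the sizes of the chosen sets sum to $m$, each element occurs exactly once. The sets therefore form a partition.

Let $\epsilon=\frac1{10}G^{-C}\beta^{(L+3)T}$. For large $m$, the capped optimum is at least $V^*-\epsilon$ if a cover exists. By Theorem 1, it is at most $V^*-10\epsilon$ otherwise. The reduction takes polynomial time, which proves NP-hardness. Moreover,
$$\log_2\frac1\epsilon=\Big(1+\frac3L\Big)\frac{cm}{r}\log_2\frac1\beta+O(\log m).$$
An algorithm with time $N^{O(1)}\epsilon^{-e}$ thus gives $\chi\le e\,(1+3/L)(c/r)\log_2(1/\beta)$, because $d$ is arbitrary. Let $L\to\infty$. ∎

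### 4.2 Catalog Limits

For a catalog limit, polynomial dependence on $1/\epsilon$ fails at every fixed discount factor.

**Theorem 3** *Under ETH, no algorithm solves bounded two-profile instances with a catalog limit in time*
$$N^{O(1)}\exp\!\Big(o\Big(\frac{\ln^2(1/\epsilon)}{\ln\ln(1/\epsilon)}\Big)\Big).$$

We first route a formula through a small network, following the approach of Marx [12] and its simplification in [10]. We then enforce consistency by counting distinct labels, as is done for minimum-label problems [5].

*Proof:* Take a bounded-occurrence 3-SAT formula with $M$ literal occurrences. Let $d$ be the largest integer with $(d+1)4^d\le aM$, where $a>0$ is a small constant. The butterfly network has $k=(d+1)2^d$ cells $(s,z)$, with $0\le s\le d$ and $z\in\{0,1\}^d$. It joins $(s-1,z)$ to $(s,z')$ when $z$ and $z'$ agree outside bit $s$. The number of edges is $A=2d\,2^d=\Theta(\sqrt{M\ln M})$.

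Give every variable and every clause an independent uniform string in $\{0,1\}^d$. Route each occurrence through the cells $(s,z)$ in which $z$ takes its first $s$ bits from the clause and its other bits from the variable. The number of routes through a given cell has mean $M2^{-d}$. Its variance is $O(M2^{-d})$, since each route is independent of all but a bounded number of others. By Chebyshev's inequality and a union bound, with probability $1-O(a)$ no cell carries more than $2M2^{-d}=O(\sqrt{M\ln M})$ routes. We resample until this holds.

A *local assignment* at a cell gives truth values to the variables routed through it, and must satisfy every clause whose routes end there. The formula is satisfiable exactly when we can choose one local assignment per cell so that adjacent cells agree on shared variables. Indeed, all routes of a variable start in the same cell and carry its value to its clauses.

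Build a labeled graph with $L=1$. Its letters are the pairs (cell, local assignment), together with one extra letter. For each butterfly edge in turn, create two layers of vertices, labeled by the local assignments of its two cells. Join the first layer to the second where the assignments agree. Join the second layer completely to the first layer of the next edge. Add a start vertex joined to the whole first layer, and a looped final vertex reached from the whole last layer. Both carry the extra letter. The size of the graph satisfies $\ln G=O(\sqrt{M\ln M})$.

Let $T=2A+2$. The first $T$ rounds spelled by any walk use $T$ distinct vertices, $T$ distinct arcs, and at least $k+1$ distinct letters. Equality holds in the last count exactly when each cell always receives the same local assignment. Later rounds use no new product.

Set $B=2T+k+1$ and $\epsilon=\frac1{10}G^{-C}\beta^{4T}$. By Theorem 1, the optimum under the limit $B$ is $V^*$ if the formula is satisfiable, and at most $V^*-10\epsilon$ otherwise. We have $\ln(1/\epsilon)=\Theta(\sqrt{M\ln M})$ and $N=2^{o(M)}$. The stated running time would therefore be $2^{o(M)}$. ∎

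For a satisfiable formula, the limit $B$ does not lower the optimum. The same bound therefore applies, in the unconstrained model, to finding an $\epsilon$-optimal policy with the fewest distinct products.

## 5 Solution Methods and Their Analysis

We now show that the bounds of Section 4 are nearly attained. Let
$$\Lambda=\frac{\log_2(c+1)}{c\,\log_2(1/\beta)}.$$

**Theorem 4** *For bounded instances with fixed $K$ and $\beta$, and any number of profiles:*

*(a) $E(K,\beta,c)\le\Lambda+K+1$ if $c+1$ is prime;*

*(b) $E(K,\beta,c)\le2\Lambda+K$ for every $c\ge1$;*

*(c) the problem with a catalog limit can be solved in time $N^{O(1)}\exp(O(\ln^2(1/\epsilon)))$.*

The proof occupies the rest of this section. Taking $c=1$ in Theorems 2 and 4 gives the following.

**Corollary 2** *Under the Set Cover Conjecture, for every $K\ge2$,*
$$\log_{1/\beta}2\ \le\ E(K,\beta,1)\ \le\ \log_{1/\beta}2+K+1.$$

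### 5.1 Reduction to a Path Problem

As in [14], we discretize the statistic $\gamma_t=\zeta_{\pi_1}+\dots+\zeta_{\pi_t}$. We have $|\mu_t|=Z(\gamma_t)$, where $Z(\gamma)=\sum_x\phi_0(x)\prod_lf_l(x)^{\gamma_l}$. On $\mathbb R_+^K$, the function $Z$ is $K$-Lipschitz in the maximum norm.

Round each $\zeta_{u,l}$ down to a multiple of $\delta=\epsilon(1-\beta)^2/(16K)$. By (1), every value changes by at most $\sum_t2Kt\delta\beta^{t-1}=\epsilon/8$. Round each reward down to a multiple of $\epsilon/8$, which changes every value by at most another $\epsilon/8$.

Let $n=n(\epsilon/8)$. Form a layered graph on the reachable pairs $(t,\gamma)$ with $t\le n$; it has $O(n(n/\epsilon)^K)$ nodes. Product $u$ labels an arc from $(t-1,\gamma)$ to $(t,\gamma+\zeta_u)$. The weight of this arc is a nonnegative multiple of $\epsilon/(8n)$ within $\epsilon/(8n)$ of
$$\beta^{t-1}R_u\big(Z(\gamma)-Z(\gamma+\zeta_u)\big).$$

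The weight of any path from $(0,0)$ is within $3\epsilon/8$ of the true value of its policy. Truncation costs at most $\epsilon/8$. Hence a heaviest feasible path is $\epsilon$-optimal. Path weights take $O(n/\epsilon)$ different values.

### 5.2 An Algebraic Test for the Cap

For $c=1$, the following test is essentially the multilinear detection method of Koutis [11] and Williams [15]. Prime characteristic was used for larger caps by Abasi et al. [1].

**Lemma 3** *Let $p=c+1$ be prime and $k=\lceil n/c\rceil$. Work in characteristic $p$ with commuting variables $z_1,\dots,z_k$ subject to $z_i^p=0$. Let $x_u=\sum_i\lambda_{u,i}z_i$, where the $\lambda_{u,i}$ are indeterminates. If $\sum_ua_u\le n$, then $\prod_ux_u^{a_u}\ne0$ if and only if $a_u\le c$ for all $u$.*

*Proof:* In characteristic $p$ we have $x_u^p=\sum_i\lambda_{u,i}^pz_i^p=0$, which proves necessity.

For sufficiency, lay intervals of the positive lengths $a_u$ end to end from $0$, and cut $[0,kc]$ into $k$ cells of length $c$. Let $a_{u,i}$ be the length of the overlap of interval $u$ with cell $i$. Set $\lambda_{u,i}=1$ if $a_{u,i}>0$, and $\lambda_{u,i}=0$ otherwise.

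The bipartite graph of overlaps is a forest, because each overlap, read from left to right, introduces a new interval or a new cell. A matrix supported on a forest is determined by its row and column sums. The coefficient of $\prod_iz_i^{\sum_ua_{u,i}}$ in $\prod_ux_u^{a_u}$ is therefore
$$\prod_u\frac{a_u!}{\prod_ia_{u,i}!}.$$
This is nonzero modulo $p$ since every $a_u<p$. The monomial itself is nonzero because its exponents are at most $c$. ∎

### 5.3 Proof of Theorem 4

*Proof:* Note first that $(c+1)^{n/c}=O(\epsilon^{-\Lambda})$.

(a) Give each arc $e$ its own indeterminate $\rho_e$, and let $u(e)$ be its label. For each node and each total weight, consider the sum of $\prod_e\rho_ex_{u(e)}$ over all paths from $(0,0)$ that reach the node with that weight. Distinct paths have distinct monomials in $\rho$. By Lemma 3, the sum is nonzero exactly when one of these paths obeys the cap.

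Substitute independent uniform elements of a finite field $\mathbb F$ of characteristic $p$ for $\rho$ and $\lambda$. The coefficients have degree at most $2n$, so by the Schwartz–Zippel lemma a nonzero sum becomes zero with probability at most $2n/|\mathbb F|$. All the sums can be computed layer by layer. The algebra has dimension $p^k$, and multiplication by one $x_u$ takes $O(kp^k)$ field operations. We thus find the largest feasible weight in time $(Nn)^{O(1)}\epsilon^{-K-1-\Lambda}$.

To recover a path, fix its products one at a time, repeating the computation at most $n|\mathcal U|$ times. A field with $\Theta(n^2|\mathcal U|)$ elements makes the total error probability less than $1/3$.

(b) We keep representative families of paths, in the manner of [7, 8]. For each layer, draw
$$J=\lceil(c+1)^{n/c}\ln(10n)\rceil$$
independent uniform vectors $\theta\in\{0,\dots,c\}^{\mathcal U}$. The candidates in that layer are the one-arc extensions of the paths kept in the previous layer. For each node and each $\theta$, keep a heaviest candidate whose count vector is at most $\theta$, if there is one. Output the heaviest path ever kept.

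Suppose a candidate with counts $a$ can be completed to a heaviest feasible path by a suffix with counts $a'$. The function $\ln(1-s/(c+1))$ is concave on $[0,c]$, so
$$\Pr\{a\le\theta\le c-a'\}=\prod_u\Big(1-\frac{a_u+a'_u}{c+1}\Big)\ge(c+1)^{-\sum_u(a_u+a_u')/c}\ge(c+1)^{-n/c}.$$
Except with probability $1/(10n)$, some sampled $\theta$ lies in this range. The path kept for it at the same node is at least as heavy, and remains feasible with the same suffix. By induction on the layers, the output is optimal with probability at least $9/10$. The running time is $(Nn)^{O(1)}\epsilon^{-K}J^2$.

(c) After rounding, there are $O(\epsilon^{-K-1})$ different pairs $(\zeta_u,R_u)$. Keep one product for each pair. Replacing products by these representatives preserves path weights and cannot increase the number of distinct products. Now enumerate all sequences of length at most $n$. ∎

## 6 Consequences for Targeted Advertising

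Our examples are instances of the noisy-OR model proposed in [14]. They have two demographic attributes, and each customer has exactly one of them. The difficulty therefore does not come from a rich population.

Frequency caps are common in online advertising [6]. Suppose that a customer stays engaged after a rejection with probability $\beta=0.99$, and that $K=2$. With unlimited repetition, the exponent of $1/\epsilon$ is at most $2$. With no repetition, Corollary 2 places it between $68$ and $72$ under the Set Cover Conjecture.

More generally, Theorems 2 and 4 show under ETH that $1+E(2,\beta,c)=\Theta(1+\Lambda)$, uniformly in $\beta$ and $c$. As $\beta\to1$, the exponent stays bounded exactly when the cap is at least of order $\frac1{1-\beta}\ln\frac1{1-\beta}$. In particular, under ETH no fixed cap admits an algorithm polynomial in $N$, $1/\epsilon$ and $1/(1-\beta)$ together, although the unconstrained problem has one for each fixed $K$.

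## 7 Conclusion

We showed that the optimal policies of a two-profile sequencing problem can encode an arbitrary labeled graph. Under the stated hypotheses, this determines the accuracy exponent without repetition up to an additive $K+1$. It also shows that quasi-polynomial time is necessary and sufficient under a catalog limit.

The construction needs $K\ge2$, and we leave the case $K=1$ open. Also open are the exact coefficient of $\Lambda$ for fixed caps above one, and whether the factor $\ln\ln(1/\epsilon)$ in Theorem 3 can be removed.
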